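\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ses}{S^{\sharp}}

\begin{document}

\title{An ellipsoid algorithm for enclosing the dual solutions of non-monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variational inequalities on a convex body, with a Lipschitz operator and a nonempty dual (Minty) solution set. Monotonicity is not assumed. The known algorithms may return solutions that disappear under arbitrarily small perturbations, while finding a dual solution takes exponentially many evaluations in general. We give a randomized algorithm whose number of evaluations is polynomial in the dimension $n$ and in $\log(1/\eps)$. With high probability, it locates the dual solutions to within $43n^3$ times the greatest length of a segment on which at least half of the points are $\eps$-solutions. For polynomial operators, at a cost that is also polynomial in the degree, it approximates the global optimal value of minimization and min-max problems. If such an operator has an interior dual solution, the algorithm encloses all dual solutions in a convex set of approximate zeros. For rational affine problems on a polytope, a deterministic variant finds in polynomial time an exact solution in the only component of the solution set that is stable under perturbations. Unless $\mathrm{NP}=\mathrm{RP}$, this last result can neither be strengthened to yield a dual solution nor extended to operators of degree four.
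\end{abstract}

\section{Introduction}

Since the work of Hartman and Stampacchia \cite{HS}, variational inequalities have served as a common language for optimality conditions, saddle points and equilibria of games. Given a compact convex set $C\subset\RR^n$ and a point-to-set operator $T$ with nonempty values on $C$, the problem is:
\begin{equation}\label{prob}
\text{find } x_*\in C \text{ and } u_*\in T(x_*) \text{ with } \la u_*,x-x_*\ra\ge0 \text{ for all } x\in C.
\end{equation}
Its dual, or Minty, problem is:
\begin{equation}\label{dual}
\text{find } x_*\in C \text{ with } \la u,x-x_*\ra\ge0 \text{ for all } x\in C \text{ and all } u\in T(x).
\end{equation}
We write $S_*$ and $S_0$ for the respective solution sets. The set $S_0$ is closed and convex, and it is contained in $S_*$ when $T$ is inner-semicontinuous \cite[Proposition 2.3]{BD}.

The condition $S_0\neq\emptyset$ has become a standard substitute for monotonicity. Projection methods were first analyzed under the stronger requirement $S_0=S_*$; see, e.g., \cite{SS}. Ye and He \cite{YH} removed this requirement for continuous point-to-point operators, and Burachik and D\'iaz Mill\'an \cite{BD} removed it for continuous, locally bounded point-to-set operators. Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} showed that, for a Lipschitz operator, an $\eps$-solution of \eqref{prob} can be found in time polynomial in $n$ and $\log(1/\eps)$. An extension to inclusions with a resolvent oracle is given in \cite{SFJ}.

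All these methods assume a point of $S_0$, but deliver only a point of $S_*$. The difference is visible in the experiments of \cite{BD}. For $T(x)=x^2$ on $[-1,1]$ we have $S_0=\{-1\}$ and $S_*=\{-1,0\}$. From the two positive starting points in \cite[Table 2]{BD}, the algorithms of \cite{BD} and \cite{YH} both stop near $0$, a solution which is destroyed by adding any positive constant to $T$. Likewise, if $T=\nabla f$, then the points of $S_0$ are global minimizers of $f$, whereas those of $S_*$ are merely stationary. In general, for continuous point-to-point $T$, exactly one connected component of $S_*$ survives all small perturbations. It is the component $\Ses$ that contains $S_0$ (Proposition \ref{essential}).

This raises the question of whether one can efficiently reach $S_0$, or $\Ses$, or at least the optimal value. The available evidence is negative. By \cite[Proposition 1.15]{AFSZ}, solving \eqref{dual} to constant accuracy requires exponentially many evaluations of $T$ in the worst case, even if a solution is known to exist.

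In this paper we give a positive answer for large classes of problems. We assume throughout that $C$ has nonempty interior, $T$ is Lipschitz and $S_0\ne\emptyset$.

\begin{enumerate}[label=(\roman*)]
\item \emph{Lipschitz operators.} Let $\omega(\eps)$ be the greatest length of a segment on which at least half of the points are $\eps$-solutions. At a cost polynomial in $n$ and $\log(1/\eps)$, we find a point within $43n^3\omega(\eps)$ of every dual solution (Theorem \ref{thm:dual}). So the dual problem can be hard only when such plateaus of approximate solutions are present.

\item \emph{Polynomial operators.} Here we need no hypothesis on plateaus, and the cost is also polynomial in the degree. If $T$ comes from a minimization or min-max problem, we approximate its global optimal value. In particular, we globally minimize any polynomial whose sublevel sets in $C$ are star-shaped about a common unknown point. If some dual solution is interior to $C$, we find a convex set that contains $S_0$ and on which $T$ is uniformly small. These results extend to operators with suitable bounds on their higher derivatives (Theorem \ref{thm:regular} and Corollary \ref{cor:poly}).

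\item \emph{Affine operators.} If $C$ is a polytope and the data are rational, an exact solution in $\Ses$ is found in deterministic polynomial time (Theorem \ref{thm:exact}).

\item \emph{Limits.} Unless $\mathrm{NP}=\mathrm{RP}$, statement (iii) fails if $\Ses$ is replaced by $S_0$, and it fails for operators of degree four (Proposition \ref{hard}).
\end{enumerate}

Statements (i) and (ii) hold with high probability. In them, the cost counts evaluations of $T$, separations and linear minimizations over $C$, and exact operations on real numbers. It also depends polynomially on the logarithms of the scale parameters in Section \ref{alg}. Statement (iii) refers to bit complexity.

Our algorithm is an ellipsoid method. Such methods were applied to variational inequalities by L\"uthi \cite{Lu}. The idea of bounding the volume from below by means of strict cuts, obtained after a descent step, is due to \cite{AFSZ}. We generate these cuts with a variant of the linesearch in \cite{BD}. The main difference from \cite{AFSZ} is that we do not stop when the centre of the ellipsoid is an approximate solution. We keep making shallow cuts \cite[Section 3.3]{GLS} until a scaled copy of the ellipsoid consists mostly of approximate solutions. However thin the ellipsoid is, this copy is smaller by only a polynomial factor in each direction. We can therefore extrapolate from the copy to the unknown dual solutions, by an argument in the style of Remez \cite{Re} and Brudnyi and Ganzburg \cite{BG}.

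For minimization, bounds polynomial in $n$ and $\log(1/\eps)$ were known for star-convex functions \cite{LV}, and for quasar-convex functions \cite{HSS} with a dependence on the quasar-convexity constant \cite[Theorem 1.10]{AFSZ}. Those results need much less smoothness than ours, but their hypotheses exclude non-optimal stationary points, of which our functions may have exponentially many. Random sampling around the centre of an ellipsoid appears in \cite{LV}. For quasiconvex polynomials, Heinz \cite{He} uses shallow cuts at nearby points to avoid vanishing gradients.

Section \ref{preli} collects definitions and auxiliary results. Section \ref{alg} describes the linesearch and the algorithm, which are analyzed in Section \ref{conver}. Section \ref{examples} contains examples and the hardness results, and Section \ref{conclu} lists some open problems.

\section{Preliminaries}\label{preli}

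We write $\BB$ for the closed Euclidean unit ball, $e_1,\dots,e_n$ for the canonical basis, and $|J|$ for the Lebesgue measure of $J\subset\RR$. For $x,v\in\RR^n$, let
\[
H(x,v):=\{y\in\RR^n:\la v,y-x\ra\le0\}.
\]
An ellipsoid is a set $E=a+B\BB$ with $B$ an invertible matrix. For $s>0$ we put $E[s]:=a+sB\BB$. The \emph{core} of $E$ is $E[\theta]$, where
\[
\theta:=\frac1{4n^2}.
\]
The set $C$ is always nonempty, compact and convex, and $D>0$ is an upper bound for its diameter.

\begin{definition}\label{defs}
Let $T$ have nonempty compact values on $C$.
\begin{enumerate}[label=(\alph*)]
\item The \emph{gap} at $x\in C$ is $g(x):=\min_{u\in T(x)}\max_{y\in C}\la u,x-y\ra$. The set of \emph{$\eps$-solutions} is $S_*(\eps):=\{x\in C:g(x)\le\eps\}$. Thus $S_*=S_*(0)$.
\item The \emph{plateau length} $\omega(\eps)$ is the supremum of $\|x-y\|$ over all $x,y\in C$ with
\[
\big|\{t\in[0,1]:x+t(y-x)\in S_*(\eps)\}\big|\ge\tfrac12 .
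\]
\item Let $d\ge1$ be an integer and $\eta\ge0$. A point-to-point operator $T$ is \emph{$(d,\eta)$-regular} if, for all $x,y\in C$, the curve $t\mapsto T(x+t(y-x))$ has $d+1$ continuous derivatives on $[0,1]$, and the last of them has norm at most $\eta\,(d+1)!$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:regular}
A polynomial operator of degree at most $d$ is $(d,0)$-regular. If $T$ extends holomorphically, with norm at most $G'$, to the points of $\mathbb{C}^n$ at distance less than $2D$ from $C$, then Cauchy's estimates show that $T$ is $(d,2^{-d-1}G')$-regular for every $d$.
\end{remark}

The first proposition identifies the solutions that are stable under perturbations. Its part (ii) adapts the classical argument for essential components \cite{Ki}; see \cite{KM} for the role of such components in game theory.

\begin{proposition}\label{essential}
Let $T$ be point-to-point and continuous, with $S_0\ne\emptyset$. Then $S_0$ lies in a single connected component $\Ses$ of $S_*$, and the following hold.
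\begin{enumerate}[label=\textup{(\roman*)}]
\item If $x_*\in S_0$ and $\mu>0$, then $x_*$ is the only solution of \eqref{prob} for the operator $T_\mu(x):=T(x)+\mu(x-x_*)$.
\item For every open set $U\supset\Ses$ there is $\eps>0$ with two properties. Every connected subset of $S_*(\eps)$ that meets $S_0$ lies in $U$. Moreover, \eqref{prob} has a solution in $U$ for every continuous $T'$ with $\max_C\|T'-T\|\le\eps/D$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first assertion holds because $S_0$ is a convex subset of $S_*$.

(i) The point $x_*$ is a solution for $T_\mu$, since $T_\mu(x_*)=T(x_*)$. Any solution $x$ satisfies $0\ge\la T_\mu(x),x-x_*\ra\ge\mu\|x-x_*\|^2$.

(ii) A component of a compact set is the intersection of its relatively open and closed neighbourhoods. Hence $S_*$ is the disjoint union of compact sets $A$ and $A'$ with $\Ses\subset A\subset U$. Take open sets $V,V'$ with disjoint closures such that $A\subset V\subset U$ and $A'\subset V'$. Since $g$ is continuous, $S_*(\eps)\subset V\cup V'$ for some $\eps>0$. This gives the first property.

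For the second, fix $x_*\in S_0$, let $\mu=\eps/D^2$, and take a continuous $\chi:\RR^n\to[0,1]$ equal to $1$ on $V$ and to $0$ on $V'$. By \cite{HS}, problem \eqref{prob} has a solution $x$ for the operator $\chi T'+(1-\chi)T_\mu$. This operator is within $\eps/D$ of $T$, so $x\in S_*(\eps)$. If $x\in V'$, then (i) gives $x=x_*\in V$, which is impossible. Thus $x\in V$, and $x$ is a solution for $T'$.
\end{proof}

Next we give conditions under which the plateau length tends to zero.

\begin{proposition}\label{plateau}
Let $T$ have nonempty compact values and be continuous on $C$ in the Hausdorff metric. Suppose that $S_*$ is nonempty and meets every line in a set of length zero, as happens when $S_*$ is countable. Then $\omega(\eps)\to0$ as $\eps\downarrow0$. If, in addition, $C$ and the graph of $T$ are semialgebraic, then $\omega(\eps)=O(\eps^\gamma)$ for some $\gamma>0$.
\end{proposition}

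\begin{proof}
Suppose that the nondecreasing function $\omega$ does not tend to $0$. By compactness, there are $\eps_j\downarrow0$, $x_j\to x$ and $y_j\to y\ne x$ such that each set
\[
J_j=\{t\in[0,1]:x_j+t(y_j-x_j)\in S_*(\eps_j)\}
\]
has measure at least $1/2$. Then $|\limsup_jJ_j|\ge1/2$. Since $g$ is continuous, $x+t(y-x)\in S_*$ for every $t\in\limsup_jJ_j$, a contradiction.

In the semialgebraic case, the sets in Definition \ref{defs}(b) form a semialgebraic family, so each is a union of a uniformly bounded number of intervals. Their measure is therefore a semialgebraic function of $(x,y,\eps)$, and $\omega$ is semialgebraic. A semialgebraic function that tends to $0$ as $\eps\downarrow0$ is $O(\eps^\gamma)$ for some $\gamma>0$; see \cite[Chapter 2]{BCR}.
\end{proof}

\subsection{Some useful results}

The following shallow-cut lemma is standard \cite[Section 3.3]{GLS}. We prove it with the constants that we need.

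\begin{lemma}\label{cut}
Let $E=a+B\BB$, $x\in E[\frac1{2n}]$ and $v\ne0$. Put
\[
\beta=\frac1{2n},\quad \mu=\frac1{n+2},\quad c=\frac{\mu(1-\beta)}{2(1+\mu)},\quad \rho=\sqrt{1+\mu\beta+(1+\mu)c^2},\quad p=\frac{B^{\top}v}{\|B^{\top}v\|},
\]
and define $E^+=a^++B^+\BB$ by
\begin{equation}\label{update}
a^+=a-cBp,\qquad B^+=\rho B\Big(I-\big(1-(1+\mu)^{-1/2}\big)pp^{\top}\Big).
\end{equation}
Then $E\cap H(x,v)\subset E^+$ and $\vol E^+\le e^{-1/(8(n+2))}\vol E$.
\end{lemma}

\begin{proof}
Let $y=a+B\xi\in E\cap H(x,v)$ and $s=\la p,\xi\ra$. Then $-1\le s\le\beta$, and so $\|\xi\|^2+\mu(s+1)(s-\beta)\le1$. Completing the square gives
\[
\|\xi-sp\|^2+(1+\mu)(s+c)^2\le\rho^2,
\]
which means that $y\in E^+$. Since $(1+\mu)c^2\le\mu^2/4$, we also have
\[
2\ln\frac{\vol E^+}{\vol E}=n\ln\rho^2-\ln(1+\mu)\le n\Big(\mu\beta+\frac{\mu^2}4\Big)-\mu+\frac{\mu^2}2=-\frac\mu4 .\qedhere
\]
\end{proof}

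If a set fills most of the core, then it occupies a fixed fraction of a segment ending at any prescribed point of the ellipsoid.

\begin{lemma}\label{segment}
Let $E$ be an ellipsoid with core $F$, let $Z$ be a closed set with $\vol(F\setminus Z)\le\frac14\vol F$, and let $\bar t=1/(32n^3)$. For every $y\in E$ there is $x\in F$ such that $x+t(y-x)\in F$ for all $t\in[0,\bar t\,]$ and
\[
\big|\{t\in[0,\bar t\,]:x+t(y-x)\in Z\}\big|\ge \bar t/2 .
\]
\end{lemma}

\begin{proof}
The statement is affinely invariant, so let $E=\BB$ and $F=\theta\BB$. Note that $\bar t=\theta/(8n)$. Put $F'=(1-\frac1{8n})F$. For $t\in[0,\bar t\,]$, the set $F_t=(1-t)F'+ty$ is contained in $F$, and Bernoulli's inequality gives
\[
\vol F_t\ge\Big(1-\frac1{8n}\Big)^{2n}\vol F\ge\frac34\vol F .
\]
So at most one third of $F_t$ lies outside $Z$. If $X$ is uniformly distributed on $F'$, then $X+t(y-X)$ is uniformly distributed on $F_t$, and belongs to $Z$ with probability at least $2/3$. Integrating over $t$ and applying Fubini's theorem, we obtain a suitable $x\in F'$.
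\end{proof}

The next lemma is an inequality of Remez type with a remainder term. The remainder is not amplified by the extrapolation.

\begin{lemma}\label{remez}
Let $d\ge1$ and let $\varphi:[0,1]\to\RR$ have $d+1$ continuous derivatives, with $|\varphi^{(d+1)}|\le\eta\,(d+1)!$. If $|\varphi|\le\sigma$ on a closed set $J\subset[0,1]$ with $|J|\ge\lambda>0$, then
\[
|\varphi(1)|\le(2e/\lambda)^d\sigma+\eta .
\]
\end{lemma}

\begin{proof}
The function $t\mapsto|J\cap[0,t]|$ is $1$-Lipschitz and maps $J$ onto $[0,|J|]$. For $i=0,\dots,d$, choose $t_i\in J$ at which it equals $i\lambda/d$. Then $|t_i-t_j|\ge|i-j|\lambda/d$. Let $P$ be the polynomial of degree at most $d$ that interpolates $\varphi$ at these nodes. The remainder formula gives $|\varphi(1)-P(1)|\le\eta\prod_i|1-t_i|\le\eta$. Lagrange's formula gives
\[
|P(1)|\le\sigma\sum_{i=0}^d\prod_{j\ne i}\frac1{|t_i-t_j|}
\le\sigma\Big(\frac d\lambda\Big)^d\sum_{i=0}^d\frac1{i!\,(d-i)!}
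=\sigma\frac{(2d/\lambda)^d}{d!}\le\sigma\Big(\frac{2e}\lambda\Big)^d.\qedhere
\]
\end{proof}

Finally, we record a rounding property of affine problems. It follows from standard facts of linear programming.

\begin{lemma}\label{round}
Let $C=\{x:Ax\le b\}$ be a polytope and $T(x)=Qx+q$, with rational data of encoding length $\mathcal L$. One can compute in polynomial time a positive integer $\kappa\le2^{\poly(\mathcal L)}$ such that, with distances measured in the maximum norm:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $S_*$ has finitely many components, and any two are at distance at least $1/\kappa$;
\item if $0<\sigma<1/\kappa$ and $x\in S_*(\sigma^2)$, then some point of $S_*$ is within $\kappa\sigma$ of $x$. For rational $x$ and $\sigma$, such a point can be computed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set $I$ of row indices, consider the linear system
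\begin{equation}\label{kkt}
Ax\le b,\quad\lambda\ge0,\quad Qx+q+A^\top\lambda=0,\quad (b-Ax)_i=0\ (i\in I),\quad\lambda_i=0\ (i\notin I).
\end{equation}
Let $P_I$ be the projection of its solution set onto the $x$-space. Then $S_*$ is the union of the polytopes $P_I$. A positive optimal value of a rational linear program of size $\poly(\mathcal L)$ is at least $2^{-\poly(\mathcal L)}$, and the Hoffman constant of \eqref{kkt} is at most $2^{\poly(\mathcal L)}$; see \cite{Ho} and \cite[Chapter 10]{Sc}. Choose $\kappa$ to accommodate both bounds. The distance between two disjoint nonempty sets $P_I$ is the value of such a program, which proves (i).

For (ii), linear programming duality provides $\lambda\ge0$ with $Qx+q+A^\top\lambda=0$ and $\lambda^\top(b-Ax)=g(x)\le\sigma^2$. Let $I=\{i:(b-Ax)_i\le\sigma\}$. Then $\lambda_i\le\sigma$ for $i\notin I$, so $(x,\lambda)$ violates \eqref{kkt} by at most $\sigma$. The least possible violation is the value of a linear program of size $\poly(\mathcal L)$. It is smaller than $1/\kappa$, and hence it is zero. Hoffman's bound now gives a point of $P_I$ within $\kappa\sigma$ of $x$, and one such point can be found by linear programming.
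\end{proof}

\section{The linesearch and the algorithm}\label{alg}

We use the acceptance test of Linesearch F in \cite{BD}. The search direction comes from a linear minimization instead of a projection.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Linesearch L.}

\textbf{Input:} $y\in C$, $u\in T(y)$, and a minimizer $z$ of $\la u,\cdot\ra$ over $C$.

Try $\alpha=1,\frac12,\frac14,\dots$ until some $v\in T(y+\alpha(z-y))$ satisfies
\[
\la v,y-z\ra\ge\tfrac12\la u,y-z\ra .
\]
\textbf{Output:} $v$.
\end{minipage}}\end{center}

The following assumptions are in force in this section and the next.
\begin{enumerate}[leftmargin=0.6in,label=(\textbf{A\arabic*})]
\item\label{a1} $C$ is compact and convex, has diameter at most $D$, and contains a ball of radius $r_0>0$. We can minimize linear functions over $C$. Given $y\in\RR^n$, we can either confirm that $y\in C$ or find $v\ne0$ with $C\subset H(y,v)$.
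\item\label{a2} $T$ has nonempty compact values on $C$. For all $x,y\in C$, we have $T(x)\subset G\BB$ and $T(x)\subset T(y)+L\|x-y\|\BB$.
\item\label{a3} $S_0\ne\emptyset$.
\end{enumerate}
We fix $M\ge\max\{LD^2,GD\}$ and a tolerance $\eps\in(0,M]$, and we set
\[
\tau:=\frac{\eps^2}{8M^2},\qquad C_\tau:=(1-\tau)S_0+\tau C,\qquad \Lambda:=\ln\frac{8M^2D}{r_0\,\eps^2}.
\]
Note that $S_0\subset C_\tau\subset C$, and that $C_\tau$ contains a ball of radius $\tau r_0$. The linesearch produces a halfspace that contains all of $C_\tau$.

\begin{lemma}\label{line}
If $\la u,y-z\ra>\eps$, then Linesearch L stops after at most $1+\log_2(4M/\eps)$ trials. Its output satisfies $v\ne0$ and $C_\tau\subset H(y,v)$.
\end{lemma}

\begin{proof}
By \ref{a2}, some $v\in T(y+\alpha(z-y))$ has $\|v-u\|\le\alpha LD$, and thus $\la v,y-z\ra\ge\la u,y-z\ra-\alpha M$. So every $\alpha\le\eps/(2M)$ is accepted, and the search ends with $\alpha\ge\eps/(4M)$. The output is nonzero because $\la v,y-z\ra>\eps/2$.

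Let $x_*\in S_0$ and $w\in C$. Applying \eqref{dual} at the point $y+\alpha(z-y)$, we get
\[
\la v,x_*-y\ra\le-\alpha\la v,y-z\ra\le-\frac{\eps^2}{8M}=-\tau M .
\]
Since $\la v,w-x_*\ra\le GD\le M$, it follows that $\la v,(1-\tau)x_*+\tau w-y\ra\le0$.
\end{proof}

\begin{remark}
By an \emph{evaluation} of $T$ we mean the choice of one $u\in T(y)$, or one trial of the linesearch. For point-to-point operators this is an ordinary evaluation. For point-to-set operators a trial requires, as in \cite{BD}, the maximization of a linear function over a value of $T$.
\end{remark}

The algorithm has a random rule (R) and a deterministic rule (D) for choosing test points. One of them is fixed for the whole run. The constants $L$, $G$ and $r_0$ are not inputs.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm E} (enclosing algorithm). Given $\eps>0$ and $\delta\in(0,1)$.

\medskip
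\textbf{Initialization:} Take $x^0\in C$, $B_0=DI$ and $k=0$. Write $E_k=x^k+B_k\BB$.

\medskip
\textbf{Step 1:} If one of the $2n$ points $x^k\pm\frac1{2n}B_ke_i$ is outside $C$, call it $y^k$, find $v^k\ne0$ with $C\subset H(y^k,v^k)$, and go to Step 4.

\medskip
\textbf{Step 2 (Stopping criterion):} Take as test points $x^k$ and
\begin{itemize}[leftmargin=0.5in,itemsep=0pt,topsep=2pt]
\item[(R)] $m_k=\lceil4\ln((k+1)(k+2)/\delta)\rceil$ independent uniform points of $E_k[\theta]$, or
\item[(D)] the $n$ points $x^k+\theta B_ke_i$.
\end{itemize}
For each test point $y$, choose $u\in T(y)$ and a minimizer $z$ of $\la u,\cdot\ra$ over $C$. If $\la u,y-z\ra\le\eps$ at every test point, stop and return $x^k$ and $E_k$.

\medskip
\textbf{Step 3:} Let $y^k$ be a test point at which the inequality fails. Let $v^k$ be the output of Linesearch L for $y^k$ and the corresponding $u$ and $z$.

\medskip
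\textbf{Step 4:} Obtain $E_{k+1}$ from $E_k$ and $v^k$ by \eqref{update}. Increase $k$ by one and go to Step 1.
\end{minipage}}\end{center}

We denote the returned point by $\hat x$ and the returned ellipsoid by $\hat E=\hat x+\hat B\BB$. We also write
\[
\hat F:=\hat E[\theta],\qquad K:=\hat E\cap C .
\]

\section{Convergence analysis}\label{conver}

We first show that the algorithm is well defined and bound its cost.

\begin{proposition}\label{finite}
Under either rule, Algorithm E stops after at most $8n(n+2)\Lambda$ updates of the ellipsoid. Its output satisfies
\[
\hat x\in S_*(\eps),\qquad S_0\subset K,\qquad \hat E[2\theta]\subset C .
\]
Under rule \textup{(R)}, it uses $O\big(n^2\Lambda(\Lambda+\log(n/\delta))\big)$ evaluations of $T$, and its total cost is polynomial in $n$, $\Lambda$ and $\log(1/\delta)$.
\end{proposition}

\begin{proof}
The convex hull of the $2n$ points in Step 1 contains $E_k[\frac1{2n\sqrt n}]$, and hence $E_k[2\theta]$. So $E_k[2\theta]\subset C$ whenever Step 2 is reached. In particular, all test points are feasible.

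Whenever Step 4 is reached, we have $y^k\in E_k[\frac1{2n}]$, $v^k\ne0$ and $C_\tau\subset H(y^k,v^k)$, either by Step 1 or by Lemma \ref{line}. Since $C\subset E_0$, Lemma \ref{cut} and induction give $C_\tau\subset E_k$ for every $k$. Comparing volumes, we obtain
\[
(\tau r_0)^n\le D^ne^{-k/(8(n+2))},
\]
that is, $k\le8n(n+2)\Lambda$. The centre is a test point, so $\hat x\in S_*(\eps)$. Finally, under rule (R), an iteration uses $m_k+1=O(\Lambda+\log(n/\delta))$ test points and $O(\Lambda)$ trials of the linesearch.
\end{proof}

We call a run under rule (R) \emph{successful} if $\vol\big(\hat F\setminus S_*(\eps)\big)\le\frac14\vol\hat F$.

\begin{proposition}\label{success}
A run under rule \textup{(R)} is successful with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Condition on the history before the sampling in iteration $k$, and suppose that more than a quarter of $E_k[\theta]$ lies outside $S_*(\eps)$. The algorithm stops at this iteration only if all sampled points lie in $S_*(\eps)$. This has probability at most
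\[
(3/4)^{m_k}\le e^{-m_k/4}\le\frac{\delta}{(k+1)(k+2)} .
\]
The sum of these bounds over $k\ge0$ is $\delta$.
\end{proof}

Our first theorem requires nothing beyond the standing assumptions.

\begin{theorem}\label{thm:dual}
Assume \ref{a1}--\ref{a3}. With probability at least $1-\delta$, the output of Algorithm E under rule \textup{(R)} satisfies
\[
\|\hat x-x_*\|\le43\,n^3\,\omega(\eps)\qquad\text{for every }x_*\in S_0 .
\]
\end{theorem}

\begin{proof}
Consider a successful run. Let $R=\|\hat B\|$, and choose $y\in\hat E$ with $\|y-\hat x\|=R$. Lemma \ref{segment}, with $Z=S_*(\eps)$, gives $x\in\hat F$ such that the segment from $x$ to $x+\bar t(y-x)$ lies in $\hat F\subset C$, and at least half of it lies in $S_*(\eps)$. Therefore
\[
\omega(\eps)\ge\bar t\,\|y-x\|\ge\bar t\,(1-\theta)R\ge\frac{3R}{128n^3}.
\]
Since $S_0\subset\hat E\subset\hat x+R\BB$, the result follows.
\end{proof}

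By Proposition \ref{plateau}, the error tends to zero with $\eps$ whenever $S_*$ is countable. For a semialgebraic problem whose solution set contains no nontrivial segment, the dual solution is found to within $s$ with $O(\log^2(1/s))$ evaluations, where the constant depends on the problem and on $\delta$.

We now allow plateaus and assume instead that $T$ is regular. The key step transfers a bound from the approximate solutions in the core to the whole of $K$, and so to the dual solutions. Put
\[
\Gamma:=(350\,n^3)^d .
\]

\begin{proposition}\label{transfer}
Let $T$ be $(d,\eta)$-regular, and consider a successful run. If $h\in\RR^n$ and $|\la T(x),h\ra|\le\sigma$ for all $x\in\hat F\cap S_*(\eps)$, then
\[
|\la T(y),h\ra|\le\Gamma\sigma+\eta\|h\|\qquad\text{for all }y\in K .
\]
\end{proposition}

\begin{proof}
Given $y\in K$, take $x\in\hat F$ from Lemma \ref{segment} with $Z=S_*(\eps)$. Both points belong to $C$, so $\varphi(t)=\la T(x+t(y-x)),h\ra$ satisfies $|\varphi^{(d+1)}|\le\eta\|h\|(d+1)!$. Moreover, $|\varphi|\le\sigma$ on a closed set of measure at least $\lambda=1/(64n^3)$. Since $2e/\lambda\le350n^3$, Lemma \ref{remez} gives the required bound for $\varphi(1)=\la T(y),h\ra$.
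\end{proof}

\begin{theorem}\label{thm:regular}
Assume \ref{a1}--\ref{a3}, and let $T$ be $(d,\eta)$-regular. Algorithm E under rule \textup{(R)} returns a convex set $K\supset S_0\cup\{\hat x\}$ for which, with probability at least $1-\delta$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that $C=C_1\times C_2$ and $T=(\nabla_1f,-\nabla_2f)$, where $f$ is continuously differentiable. Then $\min_{C_1}\max_{C_2}f=\max_{C_2}\min_{C_1}f=:f_*$, and
\[
|f(y)-f_*|\le8n^2\Gamma\eps+\eta D\qquad\text{for all }y\in K .
\]
The same bound holds when $T=\nabla f$ and $f_*=\min_Cf$.
\item Suppose that $x_*+r\BB\subset C$ for some $x_*\in S_0$ and $r>0$. Then
\[
S_0\subset K\subset\{y\in C:\|T(y)\|\le\Gamma\eps/r+\eta\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a successful run.

(a) Let $x_*=(x_{*1},x_{*2})\in S_0$. Applying \eqref{dual} at points of the form $(x_1,x_{*2})$ shows that $f(\cdot,x_{*2})$ is nondecreasing along every segment of $C_1$ that starts at $x_{*1}$. Similarly, $f(x_{*1},\cdot)$ is nonincreasing along every segment of $C_2$ that starts at $x_{*2}$. So $x_*$ is a global saddle point, and both minimax values equal $f(x_*)$.

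Let $y\in K$. Write $y-x_*=(h_1,h_2)$ and put $h=(h_1,-h_2)$. Both $y$ and $x_*$ lie in $\hat E$, so $y-x_*\in2\hat B\BB$. Thus every $x\in\hat F$ satisfies
\[
x\pm\tfrac\theta2(y-x_*)\in\hat E[2\theta]\subset C .
\]
As $C$ is a product, also $x\pm\frac\theta2h\in C$. If, moreover, $x\in S_*(\eps)$, then $|\la T(x),h\ra|\le2\eps/\theta=8n^2\eps$. Proposition \ref{transfer} yields
\[
|\la\nabla f(w),y-x_*\ra|=|\la T(w),h\ra|\le8n^2\Gamma\eps+\eta D\qquad\text{for all }w\in K .
\]
Integrating along the segment from $x_*$ to $y$, which lies in $K$, proves the bound. For $T=\nabla f$, use the same argument without the second block.

(b) Let $\|h\|=1$ and $x\in S_*(\eps)$. Since $x_*\mp rh\in C$ and $x_*\in S_0$,
\[
\eps\ge\la T(x),x-x_*\pm rh\ra\ge\pm r\la T(x),h\ra .
\]
Apply Proposition \ref{transfer} with $\sigma=\eps/r$ and take the supremum over $h$.
\end{proof}

The factor $\Gamma$ is exponential in $d$, but the cost depends only on its logarithm.

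\begin{corollary}\label{cor:poly}
Assume \ref{a1}--\ref{a3}, let $T$ be a polynomial operator of degree at most $d$, and let $\sigma\in(0,M]$. With probability at least $1-\delta$, and at a cost polynomial in $n$, $d$, $\log\frac{MD}{r_0\sigma}$ and $\log\frac1\delta$, one can find:
\begin{enumerate}[label=\textup{(\alph*)}]
\item in the setting of Theorem \ref{thm:regular}\textup{(a)}, a $\sigma$-solution $\hat x$ with $|f(\hat x)-f_*|\le\sigma$;
\item in the setting of Theorem \ref{thm:regular}\textup{(b)}, with $r_0=r$ known, a convex set $K$ with $S_0\subset K\subset S_*(\sigma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\eta=0$. Take $\eps=\sigma/(8n^2\Gamma)$ in (a). In (b), take $\eps=\sigma r/(D\Gamma)$ and use $g(y)\le D\|T(y)\|$. In both cases $\Lambda=O\big(d\log(2n)+\log\frac{MD}{r_0\sigma}\big)$, so Proposition \ref{finite} gives the cost.
\end{proof}

\begin{remark}
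The corollary also holds for the holomorphic operators of Remark \ref{rem:regular}: take $d=\max\{1,\lceil\log_2(G'D/\sigma)\rceil\}$, so that $\eta D\le\sigma/2$, and halve $\eps$.

In (b), Proposition \ref{essential}(ii) shows that $K$ lies in any prescribed neighbourhood of $\Ses$ once $\sigma$ is small enough. Also, if no $\sigma$-solution is at distance exactly $s$ from $x_*$, then $\|\hat x-x_*\|<s$, by convexity of $K$. This condition is local at $x_*$ and does not restrict the other solutions.
\end{remark}

For affine operators, neither randomization nor an interior dual solution is needed.

\begin{proposition}\label{affine}
Let $T$ be affine. Under rule \textup{(D)}, the segment from $\hat x$ to any $x_*\in S_0$ is contained in $S_*(9n^5\eps)$.
\end{proposition}

\begin{proof}
Write $x_*=\hat x+\hat B\xi$ with $\|\xi\|\le1$, and put $h=\hat x-x_*$. Each final test point $y$ is an $\eps$-solution with $y\pm\theta h\in\hat E[2\theta]\subset C$. Hence $|\la T(y),h\ra|\le\eps/\theta$. As $T$ is affine,
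\[
\la T(x_*)-T(\hat x),h\ra=\sum_{i=1}^n\frac{\xi_i}\theta\big\la T(\hat x+\theta\hat Be_i)-T(\hat x),h\big\ra\le\frac{2\sqrt n\,\eps}{\theta^2}\le32n^5\eps .
\]
Let $x_t=(1-t)\hat x+tx_*$ with $t\in[0,1]$. For every $w\in C$,
\[
\la T(x_t),x_t-w\ra=(1-t)\la T(\hat x),\hat x-w\ra+t\la T(x_*),x_*-w\ra+t(1-t)\la T(x_*)-T(\hat x),h\ra .
\]
Since $\hat x\in S_*(\eps)$ and $x_*\in S_*$, the three terms are at most $\eps$, $0$ and $8n^5\eps$, respectively.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $C=\{x:Ax\le b\}$ be a polytope with nonempty interior and let $T(x)=Qx+q$, with rational data and $S_0\ne\emptyset$. Then an exact solution belonging to $\Ses$ can be computed in deterministic polynomial time. In particular, a dual solution that is an isolated point of $S_*$ is computed exactly.
\end{theorem}

\begin{proof}
Let $\mathcal L$ and $\kappa$ be as in Lemma \ref{round}. We can compute a rational point $x^0\in C$, and rational values of $D$, $1/r_0$ and $M\ge1$ bounded by $2^{\poly(\mathcal L)}$. Put $\sigma=1/(3\kappa^2)$, and run Algorithm E under rule (D) with $\eps=\sigma^2/(9n^5)$. Then $\Lambda\le\poly(\mathcal L)$.

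Fix $x_*\in S_0$. By Proposition \ref{affine} and Lemma \ref{round}(ii), every point of the segment from $\hat x$ to $x_*$ is within $1/(3\kappa)$ of $S_*$ in the maximum norm. By Lemma \ref{round}(i), the closed $1/(3\kappa)$-neighbourhoods of the finitely many components of $S_*$ are disjoint. The segment is connected and contains $x_*$, so it lies in the neighbourhood of $\Ses$. Hence the exact solution that Lemma \ref{round}(ii) computes from $\hat x$ belongs to $\Ses$.

It remains to control the bit size. Steps 1--3 need only rational arithmetic and linear programming. In Step 4, put $\zeta=1/(32n(n+2))$ and replace $E^+=a^++B^+\BB$ by $\tilde E=\tilde a+\tilde B\BB$, where
\[
\|\tilde a-a^+\|+\|\tilde B-(1+\zeta)B^+\|\le\zeta\tau r_0 .
\]
This requires $\poly(\mathcal L)$ binary digits after the point. Since $E^+\supset C_\tau$ contains a ball of radius $\tau r_0$, we have $\|(B^+)^\top v\|\ge\tau r_0\|v\|$ for all $v$. Comparing support functions then gives
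\[
E^+\subset\tilde E\subset E^+[1+2\zeta].
\]
So every ellipsoid still contains $C_\tau$, and each update multiplies the volume by at most $e^{-1/(16(n+2))}$. Propositions \ref{finite} and \ref{affine} remain valid, with the bound on the number of updates doubled. Finally, $\|B_{k+1}\|\le2\|B_k\|$ and $\|x^{k+1}-x^k\|\le\|B_k\|$, so all entries have $\poly(\mathcal L)$ bits.
\end{proof}

\section{Examples}\label{examples}

We first illustrate the theorems, and then show that some of their restrictions are necessary.

\begin{example}
Let $C=[-1,1]^n$ and $T(x)=\|x\|^2\mathbf 1$, where $\mathbf 1=(1,\dots,1)$, as in \cite[Example 5.2]{BD}. Then $S_0=\{-\mathbf 1\}$, $S_*=\{-\mathbf 1,0\}$, and
\[
g(x)=\|x\|^2\sum_{i=1}^n(x_i+1)\ge\|x\|^2\,\|x+\mathbf 1\| .
\]
Every point is at distance at least $1/2$ from one of the two solutions. So an $\eps$-solution satisfies $\|x+\mathbf 1\|\le4\eps$ or $\|x\|\le\sqrt{2\eps}$, and $\omega(\eps)\le16\eps+4\sqrt{2\eps}$. By Theorem \ref{thm:dual}, for $\eps\le1$, Algorithm E returns with probability at least $1-\delta$ a point within $O(n^3\sqrt\eps)$ of $-\mathbf 1$. This holds even if it starts at the solution $x^0=0$.
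\end{example}

\begin{example}
Let $\psi(t)=\frac14t^4-\frac23t^3+\frac12t^2$, so that $\psi'(t)=t(t-1)^2$. Given a basis $a_1,\dots,a_n$ and a point $x_*\in C$, put
\[
f(x)=\sum_{j=1}^n\psi(t_j),\qquad t_j=\la a_j,x-x_*\ra .
\]
Then $\la\nabla f(x),x-x_*\ra=\sum_jt_j^2(t_j-1)^2\ge0$, so $x_*\in S_0$. The function has $2^n$ stationary points in $\RR^n$, and only $x_*$ is a minimizer. Thus $f$ is not quasar-convex, for any constant, if $C$ contains another of these points. Corollary \ref{cor:poly}(a) applies to $f$. It also applies to all sums and products of such functions and of nonnegative homogeneous polynomials in $x-x_*$. It uses only evaluations of the gradient, and no representation of the polynomial.
\end{example}

For the hardness results, let $\mathcal F$ be a 3-CNF formula in $\ell$ variables, with three distinct variables in each clause. Let $W\subset[0,1]^\ell$ be the polytope on which the literals ($w_i$ or $1-w_i$) of each clause sum to at least $1$. Its interior contains $\frac12\mathbf 1$. Put
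\[
\nu(w):=\sum_{i=1}^\ell w_i(1-w_i).
\]
If $w\in W$ and $\nu(w)<2/9$, then no coordinate of $w$ lies in $[\frac13,\frac23]$. Each clause has a literal of value at least $\frac13$, so rounding $w$ gives a satisfying assignment.

\begin{example}\label{ex:affine}
On the polytope $\hat W=\{(w,s):0\le s\le1,\ w\in sW\}$, consider the quadratic form
\[
q(w,s)=\tfrac92\sum_iw_i(s-w_i)-s^2 .
\]
For $s>0$ it equals $s^2\big(\frac92\nu(w/s)-1\big)$. Hence $q\ge-s$ on $\hat W$, and $q\ge0$ on $\hat W$ if $\mathcal F$ is unsatisfiable. If $w$ is a satisfying assignment, then $q(w,1)=-1$.

Take two formulas $\mathcal F_1$ and $\mathcal F_2$, exactly one of which is satisfiable. Let $C=[0,1]\times\hat W_1\times\hat W_2$, with points $y=(t,y_1,y_2)$ and $y_j=(w_j,s_j)$. Writing $e_s$ for the unit vector of the coordinate $s$, define the affine operator
\[
T(y)=\big(s_2-s_1,\ \tfrac12\nabla q_1(y_1)+te_s,\ \tfrac12\nabla q_2(y_2)+(1-t)e_s\big).
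\]
Testing \eqref{dual} at $(\frac12,0,0)$ shows that every dual solution has the form $x=(t_*,0,0)$. For such $x$,
\[
\la T(y),y-x\ra=\big[q_1(y_1)+t_*s_1\big]+\big[q_2(y_2)+(1-t_*)s_2\big].
\]
Therefore $S_0=\{(1,0,0)\}$ if $\mathcal F_1$ is satisfiable, and $S_0=\{(0,0,0)\}$ if $\mathcal F_2$ is.
\end{example}

\begin{example}\label{ex:quartic}
Let $\mathcal F$ have exactly one satisfying assignment $w_*$. On $C=[0,1]\times W$, define an operator of degree four by
\[
T(s,w)=\big(s+p(w),\ s\nabla\nu(w)\big),\qquad p=\nu\cdot\big(27\ell\nu-\tfrac12\big).
\]
With $x_*=(0,w_*)$ and $\xi_i=|w_i-w_{*i}|$, we have
\[
\la T(s,w),(s,w)-x_*\ra=s\Big[s+p(w)+\sum_i\xi_i(1-2\xi_i)\Big].
\]
If $\nu(w)<2/9$, then all $\xi_i<1/3$, and the sum is at least $\nu(w)/2\ge-p(w)$. Otherwise, $p(w)\ge\ell$ and the sum is at least $-\ell$. In both cases the right-hand side is at least $s^2$. Thus $x_*\in S_0$ and $g(s,w)\ge s^2$.

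It follows that every solution has $s=0$, and then also $p(w)\ge0$. This means that $w=w_*$ or $\nu(w)\ge1/(54\ell)$. So $x_*$ is an isolated solution, and $\Ses=S_0=\{x_*\}$.
\end{example}

\begin{proposition}\label{hard}
Unless $\mathrm{NP}=\mathrm{RP}$, neither of the following classes admits a randomized polynomial-time algorithm that finds, with probability at least $2/3$, a point within distance $1/3$ of $S_0$. In both classes, $C$ is a polytope with nonempty interior and the data are rational.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $T$ is affine and $S_0$ is a single point.
\item $T$ is a polynomial operator of degree four and $\Ses=S_0$ is a single point.
\end{enumerate}
\end{proposition}

\begin{proof}
By \cite{VV}, a randomized polynomial-time algorithm that finds the satisfying assignment of every uniquely satisfiable formula would give $\mathrm{NP}=\mathrm{RP}$. By the usual parsimonious reductions, it suffices to treat formulas $\mathcal F$ of the form considered above. In case (ii), apply the algorithm to Example \ref{ex:quartic} and round its output. In case (i), let $\mathcal F_1$ and $\mathcal F_2$ be formulas of the same form that are equisatisfiable with $\mathcal F$ after its $i$-th variable is set to $1$ and to $0$, respectively. Applied to Example \ref{ex:affine}, the algorithm reveals the $i$-th bit of the assignment. Repetition and majority vote recover all bits with high probability.
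\end{proof}

\section{Conclusions}\label{conclu}

The existence of a dual solution is commonly used to guarantee that an algorithm finds some solution of a non-monotone variational inequality. For Lipschitz operators on a convex body, we have shown that the same assumption gives more at a polynomial cost. One obtains the dual solution itself when plateaus are short, the global optimal value for polynomial minimization and min-max problems, and an exact point of the stable component for rational affine problems on polytopes.

The results are theoretical. The extrapolation in Theorem \ref{thm:regular} requires a number of accurate digits that grows like $d\log n$, and we have not studied the practical performance of the method. Two questions remain open. The first is whether $\Ses$ can be approximated in polynomial time for operators of degree two or three on polytopes, which is the gap between Theorem \ref{thm:exact} and Proposition \ref{hard}. The second is whether Corollary \ref{cor:poly} can be derandomized while keeping the cost polynomial in both the dimension and the degree.

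\end{document}
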